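# How Small Must the Perturbation Be in the Direct Algorithms for Conditional Probability Assessments?

Claude

*Autonomous unpublished manuscript*

## Abstract

Walley, Pelessoni and Vicig check conditional probability assessments, and make inferences from them, by lowering every assessment by a small amount $\varepsilon$ and solving one linear program. We determine how small $\varepsilon$ must be. For $k$ assessments that are multiples of $1/q$, the largest $\varepsilon$ that detects every inconsistency is $\big((2+o(1))/(q\sqrt k)\big)^k$ as $k\to\infty$, uniformly for $2\le q\le\exp(k^{1/10})$. Inference to a fixed accuracy has the same threshold, and above it the program can return 0 when the correct lower probability is 1. We also study the inferred value as a function of $\varepsilon$. For consistent assessments it has at most $\lceil k/2\rceil$ discontinuities, and this number is attained. Its largest possible number of rational pieces is $k^{\Theta(k)}$.

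*Key words:* anti-Hadamard matrix; avoiding uniform loss; conditional probability; degree of inconsistency; natural extension; parametric linear programming

## 1 Introduction

### 1.1 The perturbation in the direct algorithms

Consider assessments $\underline P(A_i|B_i)=c_i\in[0,1]$, $i=1,\dots,k$, on a finite space $\Omega$. All conditioning events are non-empty. Identifying events with their indicators, put

$$G_i=B_i(A_i-c_i),\qquad F_\varepsilon(\lambda)=\sum_i\lambda_i(G_i+\varepsilon B_i).$$

Walley, Pelessoni and Vicig [18] treat two problems in these terms.

*The consistency problem.* The assessments *incur uniform loss* if the system

$$F_\varepsilon(\lambda)\le0,\qquad\lambda\ge0,\quad\lambda\ne0\tag{1}$$

has a solution for some $\varepsilon>0$. The largest such value, $\varepsilon_1$, is their *degree of inconsistency*. Otherwise they *avoid uniform loss* (AUL). Algorithm 1 of [18] tests (1) at one fixed $\varepsilon$, so it misses an inconsistency exactly when $\varepsilon>\varepsilon_1$.

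*The inference problem.* For a further conditional event $A|B$, let

$$\mu^*(\varepsilon)=\sup\{\mu:\ F_\varepsilon(\lambda)+\mu B\le AB\text{ for some }\lambda\ge0\}.\tag{2}$$

This function is non-increasing, and under AUL it lies in $[0,1]$ for $\varepsilon>0$. Its limit as $\varepsilon\downarrow0$ is the *natural extension* $\underline E(A|B)$. Algorithm 3 of [18] returns $\mu^*(\varepsilon)$ for one fixed $\varepsilon$.

The advice in [18] is to choose $\varepsilon$ far below the rounding of the assessments, and success is reported with values from $10^{-7}$ to $10^{-10}$. Examples there show that no value is always safe. We ask which values are safe when the number of assessments and their rounding are known, and how complicated $\mu^*$ can be.

### 1.2 A numerical example

If some strictly positive probability $p$ satisfies

$$p(A_i|B_i)\ge c_i-e\qquad(i=1,\dots,k),\tag{3}$$

then (1) has no solution for $\varepsilon>e$, because each $G_i+\varepsilon B_i$ has positive expectation.

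**Example 1** Let $\Omega=\{\omega_0,\dots,\omega_4\}$, and make the five assessments

$$\underline P(\omega_1)=0.01,\qquad \underline P(\omega_{j+1}|\{\omega_j,\omega_{j+1}\})=0.01\ \ (j=1,2,3),\qquad \overline P(\omega_1|\{\omega_4\}^c)=0.01.$$

As usual, $\overline P(A|B)=c$ stands for $\underline P(A^c|B)=1-c$. A probability giving every $G_i$ non-negative expectation would have $p_1\ge0.01$, $p_4>0$ and $p_1\le0.01(1-p_4)$, which is impossible. By duality, some non-negative combination of the $G_i$ is negative everywhere. This is called *sure loss*, and it implies uniform loss.

However, (3) holds with $e=6\cdot10^{-11}$, $p_1=0.01-e$ and $p_{j+1}=p_j/99$ for $j=1,2,3$. So five assessments with two decimals defeat every $\varepsilon\ge10^{-10}$. Four cannot do so, by Lemma 1 below.

### 1.3 Results

Let $\delta(k,q)$ be the least value of $\varepsilon_1$ among inconsistent systems of at most $k$ assessments that are multiples of $1/q$. It is the largest $\varepsilon$ with which Algorithm 1 is correct on all systems of that size and rounding. Theorem 1 states that

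$$\delta(k,q)=\left(\frac{2+o(1)}{q\sqrt k}\right)^{k}\qquad\text{as }k\to\infty,\text{ uniformly for }2\le q\le\exp(k^{1/10}).\tag{4}$$

Theorem 2 gives the same threshold for Algorithm 3 at any fixed accuracy.

Corollary 2 of [18] says that $\mu^*$ has finitely many discontinuities, and subsection 3.9 of that paper considers computing the whole function. Under AUL, we show that the largest number of discontinuities is exactly $\lceil k/2\rceil$ (Theorem 3), while the largest number of rational pieces is $k^{\Theta(k)}$ (Theorem 4). The number of pieces is thus not bounded by any polynomial in $3^{k+1}$, the largest possible number of atoms.

### 1.4 Previous work on the problems

Examples 6 and 8 of [18] use chains of conditional assessments to make the algorithms fail at $\varepsilon=10^{-7}$ and $10^{-8}$. Exact methods that need no $\varepsilon$ are given in [18] and by Cozman [6], and our bounds do not restrict them. Thimm [17] studies a related measure of inconsistency.

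The closest mathematical work concerns ill-conditioned 0–1 matrices [7]. Building on Håstad [9], Alon and Vu [2] constructed 0–1 matrices of order $k$ whose inverses have an entry of size $((\frac14-o(1))\sqrt k)^k$. When $k$ is a power of two they reach the constant $\frac12$, which is optimal. Hansen et al. [8] used such matrices to obtain matrix games whose optimal strategies involve probabilities $k^{-\Omega(k)}$.

These matrices gain nothing from $q$, while a chain gains only a factor of about $q$ per assessment. Joining the two constructions divides the assessments between the two effects. For $q=\sqrt k$ this yields only half of the leading term of $\ln(1/\delta)$. To prove (4), almost every assessment must contribute both factors at once, although each $G_i$ takes only three values. We use a different, arithmetic construction. It also gives the optimal constant $\frac12$ in the Alon–Vu bound for all orders (Corollary 1).

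Parametric linear programs with exponentially many pieces are classical [12,3], and 0–1 polytopes can have $k^{\Omega(k)}$ facets [4]. Theorem 4 obtains $k^{\Omega(k)}$ pieces along a single parameter, with $k$ assessments that all equal $\frac12$.

### 1.5 Outline of the paper and notation

Section 2 treats consistency and Section 3 treats inference. Section 4 lists what remains open. We write $\mathbf1$ and $J$ for vectors and matrices of ones, $\|\cdot\|$ for the Euclidean norm, and

$$h_k=2^{1-k}(k+1)^{(k+1)/2}.$$

The sequence $h_k$ is increasing. All implied constants are absolute.

## 2 The consistency problem

### 2.1 A safe perturbation

The first half of (4) is a standard application of Cramer's rule and Hadamard's inequality.

**Lemma 1** *If each $c_i$ is a multiple of $1/q_i$, for positive integers $q_i$, and the assessments incur uniform loss, then $\varepsilon_1\ge1/(h_kq_1\cdots q_k)$.*

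PROOF. Let $I$ be the support of a solution of (1) with $\varepsilon>0$, and let $S=\bigcup_{i\in I}B_i$. Maximise $v$ subject to

$$\lambda_i\ge0\ (i\in I),\qquad\sum_{i\in I}\lambda_i=1,\qquad\sum_{i\in I}\lambda_iG_i+v\le0\ \text{ on }S.$$

The maximum is positive, and a maximiser solves (1) with $\varepsilon=v$.

Take an optimal vertex with $r$ positive stakes. It is determined by the equation $\sum\lambda_i=1$ and $r$ tight constraints from $S$. Hence, for an $r\times r$ matrix $G$ of values $G_i(\omega)$,

$$v=|\det G|\Big/\left|\det\begin{pmatrix}G&\mathbf1\\ \mathbf1^T&0\end{pmatrix}\right|.$$

The numerator is a non-zero multiple of $1/(q_1\cdots q_k)$. In the denominator, add $c_i-\frac12$ times the last column to the column of $G_i$. Then double the first $r$ columns and halve the last row. All entries now lie in $[-1,1]$, so the original denominator is at most $h_r\le h_k$. ♢

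For instance, $\delta(4,100)>10^{-9}$. If the assessments are unconditional multiples of $1/q$, then $G$ is a 0–1 matrix minus a matrix of rank one, and $\det G$ is a multiple of $1/q$. In that case $\varepsilon_1\ge1/(qh_k)$. The factor $q^k$ in (4) is therefore caused by conditioning.

### 2.2 A nearly singular system of equations

Fix coprime integers $0\le a<q$, and let $\mathcal A=\{q-a,\,-a,\,0\}$. These are the possible values of $qG_i$ when $c_i=a/q$. Throughout this subsection, $n$ is a sufficiently large prime with $\ln q\le\sqrt n$, and

$$s=\lceil40n^{3/4}\ln^2n\rceil,\qquad N=n+s.$$

We first find a matrix over $\mathcal A$ whose rows are nearly orthogonal and whose maximal minors have no common factor. The treatment of primes in the proof follows the method of Nguyen and Paquette [13].

**Lemma 2** *There is an $n\times N$ matrix $X$ with entries in $\mathcal A$ such that $X\mathbb Z^N=\mathbb Z^n$ and*

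$$D:=\det(XX^T)^{1/2}\ge(q\sqrt n/2)^n(1-4n^{-1/4})^n.$$

PROOF. Let $Q$ be Paley's matrix [15], whose $(i,j)$ entry is the Legendre symbol of $i-j$ modulo $n$. It satisfies $Q\mathbf1=0$ and $QQ^T=nI-J$. Choose $u\in\mathcal A$ with $|u|\ge q/2$. Form $X_0$ by appending $s$ columns $u\mathbf1$ to $\frac q2Q+(\frac q2-a)J$. Its off-diagonal entries belong to $\mathcal A$, and

$$X_0X_0^T=\tfrac{q^2n}4I+\big((\tfrac q2-a)^2n+u^2s-\tfrac{q^2}4\big)J.$$

So all $n$ singular values of $X_0$ are at least $q\sqrt n/2$.

Mark the diagonal entries, and mark every other entry independently with probability $\eta=n^{-3/4}$. Obtain $X$ by replacing the marked entries with independent uniform elements of $\mathcal A$. By the Chernoff bound, with probability $1-o(1)$ every row and column has at most $2n^{1/4}$ marks. Then $X-X_0$ has operator norm at most $2qn^{1/4}$, which gives the bound on $D$.

It remains to show that, with probability $1-o(1)$, $X$ has rank $n$ modulo every prime. This is equivalent to $X\mathbb Z^N=\mathbb Z^n$.

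Reveal the columns in order. Over a given field, call a column *wasted* if it lies in the span of the earlier columns and that span is proper. Since $a$ and $q-a$ are coprime, the elements of $\mathcal A$ do not all coincide in the field. Each entry therefore takes any given value with probability at most $1-\eta/3$. In a subspace of codimension $d$, some $d$ coordinates are determined by the others. Hence a column falls in the subspace with probability at most $(1-\eta/3)^d$, as in [14].

The probability of more than $15\ln n/(\eta d)$ consecutive wasted columns at codimension $d$ is thus at most $n^{-5}$. Put $w=15\eta^{-1}(1+\ln n)\ln n$. Summing over $d$ gives:

$(*)$ *Over any fixed field, and conditionally on any initial columns, more than $w$ later columns are wasted with probability at most $n^{-4}$.*

Say that a prime *appears* at the first step at which the rank modulo that prime is below the rational rank. The primes appearing at a given step all divide one non-zero minor, whose absolute value is at most $(q\sqrt n)^n$. So at most $Nn\log_2(q\sqrt n)\le n^3$ primes ever appear.

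Apply $(*)$ to $\mathbb Q$ from the start, and to each prime from the step at which it appears. The total failure probability is at most $(n^3+1)n^{-4}$. If there is no failure, the rational rank reaches $n$, and so does the rank modulo every prime that never appears. A prime that does appear wastes at most $w$ columns before its appearance, one at that step, and $w$ afterwards. Since $2w+1\le s$, its rank also reaches $n$. ♢

The next lemma turns the large determinant into a large entry of an inverse matrix.

**Lemma 3** *The matrix $X$ can be extended to a non-singular $N\times N$ matrix $W$ by $s$ integer rows with entries at most $nq$ in absolute value, in such a way that the last column $x$ of $W^{-1}$ satisfies $\|x\|\ge D/s^{2s}$.*

PROOF. Let $L$ be the orthogonal projection of $\mathbb Z^N$ onto $\ker X$. Since $X\mathbb Z^N=\mathbb Z^n$, the rows of $X$ form a basis of the lattice of integer points in their span. Hence $L$ is a lattice of rank $s$ and determinant $1/D$.

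The lattice $L$ is generated by vectors of length at most 1, so its successive minima are at most 1. By Minkowski's second theorem their product is at most $s^{s/2}/D$. Every lattice of rank $s$ has a basis whose $i$th vector is at most $s$ times as long as the $i$th minimum [5]. Thus $L$ has a basis with

$$\|b_i\|\le s,\qquad\prod_{i=1}^s\|b_i\|\le s^{2s}/D.$$

For $i<s$ put $t_i=\lceil1/\|b_{i+1}\|\rceil$ and $b_i'=b_i+t_ib_{i+1}$, and put $b_s'=b_s$. This is another basis, and $\|b_i'\|\le2s+1$.

As the $i$th new row, take an integer vector that projects to $b_i'$. Subtract integer multiples of the rows of $X$ until its component in their span has coefficients in $[-\frac12,\frac12]$. Its entries are then at most $2s+1+nq/2\le nq$ in absolute value.

The resulting matrix $W$ is non-singular. The vector $x$ lies in $\ker X$ and satisfies $x\cdot b_s=1$ and $x\cdot b_i=-t_i\,x\cdot b_{i+1}$ for $i<s$. Therefore

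$$\|x\|\ge\frac{|x\cdot b_1|}{\|b_1\|}=\frac{t_1\cdots t_{s-1}}{\|b_1\|}\ge\prod_{i=1}^s\|b_i\|^{-1}\ge D/s^{2s}.\qquad♢$$

### 2.3 The threshold for checking consistency

**Theorem 1** *Let $k$ be sufficiently large and $2\le q\le\exp(k^{1/10})$. Then*

$$\frac1{q^kh_k}\le\delta(k,q)\le\left(\frac2{q\sqrt k}\right)^k\exp\big(O(k^{3/4}\ln^2k\,\ln^2(kq))\big),$$

*and hence (4) holds. For any $c=a/q\in(0,1)$ in lowest terms, the upper bound is met by assessments that incur sure loss and take only the values $c$ and $1-c$.*

PROOF. The lower bound is Lemma 1. For the upper bound, take $W$ and $x$ from Lemma 3, with $n$ to be chosen at the end.

*(a) Making the unknowns positive.* Replacing $x$ by $-x$ if necessary, suppose that $x_j=\|x\|_\infty=:T$. Consider the following equations in unknowns $p_1,\dots,p_N,t$:

$$W(p-2t\mathbf1)=0,\qquad p_j-3t=0.\tag{5}$$

Their only solution is zero. The strictly positive point $p=x+2T\mathbf1$, $t=T$ satisfies all of them except the last row of $W$, where the residual is $\pm1$. All coefficients are at most $4n^2q$ in absolute value.

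*(b) Moving the coefficients into $\mathcal A$.* Call a non-trivial homogeneous equation *admissible* if its coefficients lie in $\mathcal A$. Let $U$ and $V$ each be a non-empty sum of distinct unknowns. With one new unknown $z$, the relation $U=V$ is expressed by the two admissible equations

$$(q-a)U-az=0,\qquad(q-a)V-az=0.\tag{6}$$

In particular, two equations define a new unknown as a copy of an old one, or as a sum of old ones. By Horner's rule in base two, $O(\ell)$ equations then define a new unknown equal to any given non-zero linear form with integer coefficients in $[0,2^\ell)$. We use this with $\ell=O(\ln(nq))$.

Write each of the last $s+1$ equations of (5) as $f^+=f^-$, where both forms have a positive integer coefficient at every unknown of (5). Introduce unknowns for $f^+$ and $f^-$, and equate them by (6).

In the first $n$ equations, only the coefficient of $t$ may lie outside $\mathcal A$. By coprimality it can be written as $\alpha(q-a)-\beta a$ with integers $0\le\alpha,\beta<2^\ell$. Introduce two copies of each of $t,2t,\dots,2^{\ell-1}t$, shared by all $n$ equations. The binary expansions of $\alpha$ and $\beta$ then make these equations admissible.

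We now have $n+O(s\ln(nq))$ admissible equations whose only solution is zero. The point in (a) extends to a strictly positive point that satisfies all but one of them. The exception has the form (6). Its residual is at most $q$ in absolute value, and it involves an unknown of value at least $T$.

*(c) Reading the equations as assessments.* Let $\Omega$ be the set of unknowns. For the $i$th equation, let $B_i$ consist of the unknowns with non-zero coefficient, and $A_i$ of those with coefficient $q-a$. The coefficient vector is then $qB_i(A_i-c)$. Normalising the positive point gives a strictly positive probability $p$ with

$$|p(A_i|B_i)-c|\le1/T\qquad\text{for all }i.$$

The coefficient vectors span $\mathbb R^\Omega$, so there are real numbers $\lambda_i$ with $\sum_i\lambda_iB_i(A_i-c)=-1$. Assess $\underline P(A_i|B_i)=c$ if $\lambda_i\ge0$, and $\underline P(A_i^c|B_i)=1-c$ otherwise. These assessments incur sure loss with stakes $|\lambda_i|$. They satisfy (3) with $e=1/T$, so $\varepsilon_1\le1/T$.

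*(d) Choosing $n$.* Gaps between primes below $k$ are $O(k^{3/4})$ [10]. We can therefore choose $n$ so that there are at most $k$ assessments and $k-n=O(k^{3/4}\ln^2k\,\ln(kq))$. Then $\ln q\le\sqrt n$, and Lemmas 2 and 3 give

$$\ln T\ge n\ln\frac{q\sqrt n}2-O(s\ln n)\ge k\ln\frac{q\sqrt k}2-O(k^{3/4}\ln^2k\,\ln^2(kq)).$$

In the stated range of $q$, the error term is $O(k^{19/20}\ln^2k)=o(k)$. ♢

The precise assessments $P(A_i|B_i)=c$ obey the same bound on $\varepsilon_1$. Thus the worst case already occurs when de Finetti's coherence is tested for precise probabilities that all have the same value.

For $k,q\ge3$, the chain of Example 1, with $k$ assessments and with $1/q$ in place of $0.01$, gives $\delta(k,q)\le(q-1)^{-k}$. To see this, use $p_1=1/q$ and $p_{j+1}=p_j/(q-1)$ in (3). Combined with Lemma 1 and Theorem 1, it shows that the weaker relation $\ln(1/\delta(k,q))\sim k\ln(q\sqrt k)$ holds uniformly over all $q\ge2$.

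**Corollary 1** *The largest absolute value of an entry in the inverse of a non-singular 0–1 matrix of order $k$ is $((\frac12+o(1))\sqrt k)^k$.*

PROOF. Hadamard's bound for 0–1 matrices limits every cofactor to $2^{1-k}k^{k/2}$. Conversely, apply Lemmas 2 and 3 with $a=0$ and $q=1$. One 0–1 equation defines a new unknown as minus a sum of old ones. So $O(\ln n)$ new unknowns, and equally many equations, compute the linear form in one of the $s$ added rows. Replace that row by the equation setting the computed unknown to zero. This gives a non-singular 0–1 matrix of order $n+O(s\ln n)$, and a column of its inverse contains $x$. Choose $n$ as in (d) and pad with an identity matrix. ♢

## 3 The inference problem

### 3.1 The threshold for computing natural extension

**Theorem 2**

*(a) Suppose that $k$ assessments AUL and are multiples of $1/q$. If $m$ is a positive integer and $0<\varepsilon\le1/(mq^kh_{k+1})$, then $0\le\underline E(A|B)-\mu^*(\varepsilon)\le1/m$ for every $A|B$.*

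*(b) For $k$ and $q$ as in Theorem 1, there are at most $k$ such assessments, a conditional event $A|B$, and a number $e=((2+o(1))/(q\sqrt k))^k$, such that $\underline E(A|B)=1$ but $\mu^*(\varepsilon)=0$ for all $\varepsilon>e$.*

PROOF. (a) We may assume that $\underline E(A|B)>0$. Let $\mu$ be the largest multiple of $1/m$ strictly below it. Add the assessment $\overline P(A|B)=\mu$, whose gamble is $G_0=B(\mu-A)$. Some $\mu'>\mu$ is feasible in (2) at a positive perturbation, so the enlarged system incurs uniform loss. By Lemma 1, its system (1) has a solution at the given $\varepsilon$. The original assessments AUL, so $\lambda_0>0$. Dividing by $\lambda_0$ gives $\mu^*(\varepsilon)\ge\mu$.

(b) Take the system of Theorem 1 with at most $k-1$ assessments. Let $\Omega_0$ be its space and $p$ its probability, and let $e$ be the upper bound in that theorem, so that (3) holds. Add three points: $\alpha$, which lies in every $A_i\cap B_i$; $\beta$, which lies in every $B_i\setminus A_i$; and $\gamma$, which lies in no $B_i$. Add the assessment $\underline P(\gamma|\{\alpha,\gamma\})=1$, with stake $\lambda_0$. Let $A=\{\gamma\}$ and $B=\{\beta,\gamma\}$.

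Evaluating (1) at $\gamma$ forces $\lambda_0=0$, and evaluating it at $\alpha$ then forces the other stakes to vanish. So the new system satisfies AUL.

Scale the stakes of the sure loss on $\Omega_0$ so that $\sum_{i\ge1}\lambda_ic_i=2$, and put $\lambda_0=\sum_{i\ge1}\lambda_i$. Then $F_0(\lambda)$ is negative on $\Omega_0$ and equals $-2$ at $\alpha$ and $\beta$. Hence $\mu=1-\lambda_0\varepsilon$ is feasible for all small $\varepsilon$, and $\underline E(A|B)=1$.

For $\varepsilon>e$, averaging the constraints of (2) on $\Omega_0$ with respect to $p$ forces $\lambda_i=0$ for $i\ge1$. The constraint at $\beta$ then gives $\mu\le0$. ♢

### 3.2 The discontinuities of $\mu^*$

**Theorem 3** *If $k$ assessments AUL, then $\mu^*$ has at most $\lfloor k/2\rfloor$ discontinuities in $(0,\infty)$ and at most $\lceil k/2\rceil$ in $[0,\infty)$. Both bounds are attained for every $k$.*

PROOF. The function is left-continuous at each $\varepsilon>0$. Indeed, optimal stakes at parameters in $[\varepsilon/2,\varepsilon)$ satisfy $F_{\varepsilon/2}(\lambda)\le1$. They are bounded, since otherwise a normalised limit would solve (1). A limit point of the optimal solutions is then feasible at $\varepsilon$.

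Let $I(\varepsilon)$ be the largest support of a vector $\lambda\ge0$ with $F_\varepsilon(\lambda)\le0$ on $B^c$. This set shrinks as $\varepsilon$ grows, and it contains the support of every feasible $\lambda$ in (2). Fix $\varepsilon\ge0$, and let $I^+$ be the value of $I$ just to the right of $\varepsilon$. Choose $\varepsilon'>\varepsilon$ and $\lambda'$ with support $I^+$ such that $F_{\varepsilon'}(\lambda')\le0$ on $B^c$.

Suppose that $(\mu,\lambda)$ is feasible at $\varepsilon$ and that $\lambda$ is supported in $I^+$. For each $t>0$ and all sufficiently small $\theta>0$,

$$F_{\varepsilon+\theta}(\lambda+t\lambda')\le F_\varepsilon(\lambda)+tF_{\varepsilon'}(\lambda').$$

Letting $t\downarrow0$ shows that the right limit of $\mu^*$ at $\varepsilon$ is at least $\mu$. So a discontinuity requires $I(\varepsilon)\ne I^+$.

Next suppose that $\varepsilon>0$ and $I(\varepsilon)\setminus I^+=\{i\}$. At a point of $B^c\cap B_i$ outside $\bigcup_{j\in I^+}B_j$ we must have $G_i+\varepsilon\le0$, and hence $G_i=-c_i$. If $c_i>\varepsilon$, take $\varepsilon<\varepsilon''<\min(\varepsilon',c_i)$. A unit stake on $i$ plus a large multiple of $\lambda'$ would then show that $i\in I(\varepsilon'')\subseteq I^+$, a contradiction. So $c_i\le\varepsilon$ and $G_i+\varepsilon B_i\ge0$. The stake on $i$ can therefore be deleted from any feasible solution, and $\mu^*$ is continuous at $\varepsilon$.

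Thus each positive discontinuity removes at least two indices from $I$, and a discontinuity at zero removes at least one. This proves the bounds. The next example attains them. ♢

**Example 2** For $k=2m$, let $\eta=1/(6m)$, $B=\{\alpha,\beta\}$ and $A=\{\alpha\}$. For $j=1,\dots,m$, introduce points $u_j,v_j$ and assess

$$\underline P(\{u_j,\alpha\}|\{u_j,v_j,\alpha,\beta\})=\tfrac12-j\eta,\qquad\underline P(v_j|\{u_j,v_j\})=\tfrac12+3j\eta.$$

Evaluating (1) at $\alpha$ and then at each $v_j$ proves AUL. The constraints at $u_j$ and $v_j$ allow a positive stake on the first assessment exactly when the two perturbed values sum to at least 1, that is, when $\varepsilon\le j\eta$. The constraints at $\alpha$ and $\beta$ then give

$$\mu^*(\varepsilon)=\tfrac12-j\eta-\varepsilon\qquad\text{for }(j-1)\eta<\varepsilon\le j\eta,$$

and $\mu^*(\varepsilon)=0$ for $\varepsilon>m\eta$. There are $m$ jumps.

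For $k=2m+1$, add a point $u_0$ and the assessment $\underline P(\{u_0,\alpha\}|\{u_0,\alpha,\beta\})=1$. Its stake must vanish when $\varepsilon>0$, but it makes $\mu^*(0)\ge1$. This adds a jump at zero.

### 3.3 The number of pieces of $\mu^*$

The *number of pieces* is the least number of intervals, single points allowed, that partition $(0,\infty)$ so that $\mu^*$ is a rational function on each.

**Theorem 4** *If $k$ assessments AUL, then $\mu^*$ has at most $k^{(2+o(1))k}$ pieces. Conversely, there is $\kappa>0$ such that, for all large $k$, some system of at most $k$ assessments satisfying AUL gives at least $k^{\kappa k}$ pieces. These assessments can be unconditional and all equal to $\frac12$, with $B=\Omega$.*

For the lower bound we make $\mu^*$ follow a parabola very closely. The recursion in the next lemma is a deformed product in the sense of [3], and a base-$b$ form of the sawtooth approximation of $x^2$ in [19]. Large coefficients are simulated by characters of the Boolean cube, as in [9,2]. A code keeps the simulations from interfering, in the spirit of [1].

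**Lemma 4** *For $n=2^d$ sufficiently large, there are an integer $M$ with $n^{\Omega(n)}\le M\le n^{n/2}$ and a homogeneous system of inequalities with coefficients $0,\pm1$ in at most $11n$ non-negative variables, including $w,x,y$, such that:*

*(i) every solution satisfies $y+2\tau x\ge(2\tau-\tau^2)w$ for all $\tau\in[0,1]$;*

*(ii) for each $\tau\in\{0,1/M,\dots,1\}$, some solution has $w=1$, $x=1-\tau$, $y=\tau^2$, and sum of variables at most $6n$.*

PROOF. *(a) A system with large coefficients.* Put $b=2^{\lfloor d/7\rfloor}$, $m=n/8$ and $M=b^m$. Take non-negative variables $w,x,x_0,y_0,\dots,x_m,y_m$, and write $y=y_m$. Impose $x_j\le w$, $x=w-x_m$ and $y_0\ge x_0$. For $1\le j\le m$ and integers $0\le r\le b$, impose

$$b^2y_j-y_{j-1}\ge2rbx_j-r^2w+\begin{cases}0&r\text{ even},\\ w-2x_{j-1}&r\text{ odd}.\end{cases}\tag{7}$$

Let $w=1$, and let $\rho$ be the distance from $bx_j$ to the even integers. The largest right-hand side of (7) is

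$$b^2x_j^2-\rho^2+2\max(\rho-x_{j-1},0).$$

This is at least $b^2x_j^2-x_{j-1}^2$, with equality when $x_{j-1}=\rho$. By induction $y_j\ge x_j^2$. This gives (i) for $w=1$, and hence for $w>0$. The case $w=0$ is trivial.

For (ii), start from $x_m=\tau$, set $x_{j-1}=\rho$ at each step, and put $y_j=x_j^2$. Then $x_0\in\{0,1\}$, so all the inequalities hold.

*(b) Removing the large coefficients.* Identify subsets of $\{1,\dots,d\}$ with vectors in $\mathbb F_2^d$, and let $\chi_S(z)=(-1)^{S\cdot z}$. The family

$$\mathcal S=\{S:\ d/2\le|S|\le d/2+\sqrt d\}$$

has at least $n/3$ members, by the central limit theorem. Label the variables of (a) by distinct members of $\mathcal S$, writing $u_S$ for the variable labelled $S$.

Let $\ell=\lfloor d/3\rfloor$. For $S\in\mathcal S$, choose an $\ell$-dimensional space $U_S$ of subsets of $S$ whose non-empty members have more than $\sqrt d$ elements. A greedy choice succeeds because $2^\ell(d+1)^{\sqrt d}<2^{d/2}$. The coset $S+U_S$ meets $\mathcal S$ only in $S$.

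For $0\le t\le2^\ell$, let $f_{S,t}$ be $\chi_S$ times the indicator of a union of $t$ cosets of $U_S^\perp$. Its values are $0,\pm1$. It is a combination of the characters indexed by $S+U_S$, and the coefficient of $\chi_S$ is $t/2^\ell$.

Introduce a vector $\xi$ of $n$ real variables indexed by $\mathbb F_2^d$. Impose $\chi_R\cdot\xi=0$ for all $R\notin\mathcal S$, and $f_{S,1}\cdot\xi=u_S$ for every label $S$. These equations imply

$$f_{S,t}\cdot\xi=t\,u_S\qquad(0\le t\le2^\ell).$$

They are solved by $\xi=(2^\ell/n)\sum_Su_S\chi_S$. When all $u_S\in[0,1]$, this solution has $\|\xi\|_1\le\sqrt n\|\xi\|\le2^\ell\sqrt n\le n$.

Each inequality (7) involves at most five variables, with coefficients at most $2b^2\le2^\ell$ in absolute value. Introduce five such vectors $\xi$, and express each term through a different one. Finally, write their coordinates as differences of non-negative variables. Part (a) has fewer than $n$ variables, so the stated bounds follow. ♢

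**Lemma 5** *Consider inequalities $a\cdot z\le r$ with $a\in\{0,\pm1\}^\nu$ and $r\in\{0,-1\}$, among them $0\cdot z\le0$. There are $2\nu$ unconditional assessments equal to $\frac12$ that AUL, and an event $A$, such that for $B=\Omega$ and $\varepsilon>0$,*

$$1-\mu^*(\varepsilon)=\min\Big\{\sigma+2\varepsilon\sum_iz_i:\ z\ge0,\ \ a\cdot z\le r+\sigma\text{ for all }(a,r)\Big\}.\tag{8}$$

PROOF. For each $(a,r)$ and each pair $g',g''\in\{\pm1\}^\nu$ with $g'+g''=2a$, create a point of $\Omega$. Define the events so that, at this point, the $2\nu$ gambles take the values $g'/2$ and $g''/2$, and $A=1+r$. The inequality with $a=0$ supplies two points with opposite values of all the gambles, so AUL holds.

For stakes $\lambda',\lambda''$, put $z=(\lambda'+\lambda'')/2$. The largest value of $F_0$ on the points belonging to $(a,r)$ is

$$a\cdot z+\tfrac12\sum_{i:\,a_i=0}|\lambda_i'-\lambda_i''|.$$

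We may therefore take $\lambda'=\lambda''=z$. Substituting $\sigma=1-\mu-2\varepsilon\sum_iz_i$ in (2) gives (8). ♢

PROOF OF THEOREM 4. *Lower bound.* Start with the system of Lemma 4. By Corollary 1 there is a non-singular 0–1 matrix $W$ of order $30n$ whose inverse has an entry exceeding $n^{15n}$ in absolute value. Let row $j$ of $W^{-1}$ have the largest $\ell_1$-norm, and call that norm $\Gamma-1$. Put $K=36n$. Add the following variables and constraints:

- a vector $v\in\mathbb R^{30n}$, written as a difference of non-negative vectors, with $Wv=0$ and $y\le v_j$;
- variables $w_1,\dots,w_K$, with $w_i\ge1$, and also the constraint $w\ge1$;
- one spare variable, with the constraint that the variables other than $x,w_1,\dots,w_K$ have sum at least $\sum_iw_i$.

Write equations as pairs of inequalities, include $0\le0$, and apply Lemma 5. There are at most $108n$ variables, and hence at most $216n$ assessments. If $Z$ denotes the sum of all the variables, then (8) gives

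$$g(\tau):=\Gamma\big(1-\mu^*(\tau/\Gamma)\big)-4K\tau=\min\{\Gamma\sigma+2\tau(Z-2K)\},$$

where every constraint except non-negativity is relaxed by $\sigma\ge0$. The relaxed constraints $\|Wv\|_\infty\le\sigma$ and $y\le v_j+\sigma$ can be met exactly when $y\le\Gamma\sigma$. They imply $\|v\|_\infty\le\Gamma\sigma$.

Fix $\tau\in\{1/M,\dots,1\}$. Take the solution in Lemma 4(ii), with $\sigma=y/\Gamma$ and $w_i=1$. Since $\|v\|_\infty\le1$, the spare variable can be chosen so that $Z=2K+x$. Hence $g(\tau)\le2\tau-\tau^2\le1$.

Conversely, every feasible point has $Z-2K\ge x-(2K+1)\sigma$. An optimal point therefore has $\sigma\le2/\Gamma$. We use the following case of the sensitivity theorem [16, Theorem 10.5]. If a solvable system in $\nu$ variables has coefficients $0,\pm1$, then a point violating each inequality by at most $\sigma$ is within $\nu!\,\sigma$ of a solution in every coordinate. Apply this to the system of Lemma 4, with $H=(11n)!$. By Lemma 4(i) and $w\ge1-\sigma$,

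$$y+2\tau x\ge2\tau-\tau^2-(4H+1)\sigma.$$

Since $\Gamma\sigma\ge y$, it follows for large $n$ that

$$0\le2\tau-\tau^2-g(\tau)\le\frac{2(4H+4K+3)}\Gamma<\frac1{M^2}.$$

The second differences of $2\tau-\tau^2$ on this grid equal $-2/M^2$. So $g$ is not affine on any interval containing three grid points. By (8), $\mu^*$ is piecewise affine, so it is affine on any interval on which it is rational. It therefore has at least $M/2=n^{\Omega(n)}$ pieces. Take $n$ to be the largest power of two with $216n\le k$.

*Upper bound.* Merge points of $\Omega$ that agree on all the events $A_iB_i$, $B_i$, $AB$ and $B$. At most $3^{k+1}$ points remain. For $\varepsilon>0$, the dual of (2) minimises $\sum_\omega p_\omega(AB)(\omega)$ over $p,\sigma\ge0$, subject to

$$\sum_\omega p_\omega(G_i+\varepsilon B_i)(\omega)-\sigma_i=0\quad(i=1,\dots,k),\qquad\sum_\omega p_\omega B(\omega)=1.$$

This system has rank $k+1$. Each column is the image of a fixed *label* in $\{0,\pm1\}^{2k+1}$ under one linear map that depends on $\varepsilon$. The label of $\omega$ lists the values of $A_iB_i$, $B_i$ and $B$. The label of $\sigma_i$ has a single entry $-1$, in the position of $A_iB_i$.

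Add $\theta^j$ to the cost of the $j$th column. The costs are non-negative, so an optimum exists, and every non-basic reduced cost is a non-zero polynomial in $\theta$. Hence for each $\varepsilon$ we can select a basis that is optimal, with strictly positive non-basic reduced costs, for all small $\theta>0$. It is also optimal at $\theta=0$.

Two distinct selected bases cannot have the same sum of labels. If they did, their columns would have the same sum at every $\varepsilon$. Adding the reduced costs for the first basis over the columns of the second would show that, for small $\theta$, the second has the larger sum of costs. By symmetry so would the first. Thus at most $(2k+3)^{2k+1}$ bases are selected.

Whether a given basis is non-singular and optimal at $\theta=0$ depends on the signs of at most $3^{k+1}+k+1$ polynomials in $\varepsilon$, each of degree at most $k$. Over all selected bases, the roots of the non-zero polynomials cut $(0,\infty)$ into at most $k^{(2+o(1))k}$ intervals and points. On each of them one basis is optimal throughout, so $\mu^*$ is rational there. ♢

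## 4 Conclusions

In exact arithmetic, Algorithm 1 of [18] is always correct with $\varepsilon=1/(q^kh_k)$ when the $k$ assessments are multiples of $1/q$. For $2\le q\le\exp(k^{1/10})$, no rule based on $k$ and $q$ can enlarge this value by more than a factor $e^{o(k)}$. Tracing the whole of $\mu^*$ by the methods of parametric programming [11] can require $k^{\Omega(k)}$ pieces. Both facts favour the exact iterative algorithms of [18] when a guarantee is wanted. Three questions remain open.

(a) **Very fine rounding.** For $q>\exp(k^{1/10})$ we have determined only the leading term of $\ln(1/\delta(k,q))$.

(b) **Explicit examples.** The construction in Theorem 1 is probabilistic, and its error term is useful only for large $k$. For small systems we have only Lemma 1 and the chains of Example 1.

(c) **The number of pieces.** Theorem 4 determines its logarithm up to a constant factor. We have not determined that constant.
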